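\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\Ee{\mathcal E}
\def\Ha{\mathcal H}
\def\Ra{\mathcal R}
\def\states{\mathfrak S}
\def\E{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Adv}{Adv}

\begin{document}
\title{An additive randomization criterion for measurements and classical channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jen\v cov\'a's randomization criterion characterizes the deficiency of channels by differences of guessing probabilities, measured relative to the guessing probability of the input ensemble. We ask what the absolute differences determine. We prove that if two measurements on an $n$-dimensional system give the same success probabilities, up to $\epsilon$, for all two-state ensembles with a quantum ancilla, then their Le Cam distance is $O(n\epsilon^{1/10})$, whatever the numbers of outcomes. The quantum ancilla is essential even for classical channels: without it the loss is exponential in $n$, for any number of hypotheses. We also show that a power of $n$ is unavoidable, and that for the one-sided deficiency the loss is at least $\exp(cn^{1/3})$ with arbitrary ensembles and ancillas.
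\end{abstract}

\section{Introduction}

The theorems of Blackwell \cite{blackwell} and Le Cam \cite{lecam} say that a statistical experiment can simulate another one, exactly or approximately, when it performs about as well in every decision problem. For quantum channels, exact simulation is characterized by guessing problems with an ancilla \cite{shmaya,chefles,buscemi12}. The approximate version is due to Jen\v cov\'a \cite{jencova}, see also \cite{jencova21}. It states that $\Phi$ is within $2\epsilon$ of a post-processing of $\Psi$ in the diamond norm if and only if
\begin{equation}\label{eq:crit}
P_{succ}((\Phi\otimes id)(\Ee))\le P_{succ}((\Psi\otimes id)(\Ee))+\epsilon P_{succ}(\Ee)
\end{equation}
for every ensemble $\Ee$ on the input and an ancilla.

The factor $P_{succ}(\Ee)$ makes this criterion exact, but it can be very small. An ensemble witnessing a large deficiency may then be a game that is almost never won with either channel. The number of rounds needed to observe a difference between the channels is polynomially related to the inverse of the \emph{absolute} difference of the success probabilities. So it is natural to ask for the price of removing the factor. The known answers depend on the size of the output, see \cite[Appendix A]{buscemi16} for classical channels and (\ref{eq:known}) below. They say little about a measurement with very many outcomes. For classical channels with $n$ inputs, rounding the payoffs removes this dependence, at a cost exponential in $n$.

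We show that the price is polynomial in the input dimension $n$, provided that both channels have classical outputs and that we consider the symmetric Le Cam distance (Theorem \ref{thm:main}). Ensembles of two states suffice. The result depends on quantum side information, even when the channels are entirely classical. Indeed, there are classical channels at distance at least $1/2$ whose guessing probabilities differ by at most $e^{-cn}$ whenever the ancilla is classical or has at most $cn$ qubits. By Theorem \ref{thm:main}, a single Helstrom test with a larger quantum ancilla separates them by $cn^{-5}$. The same family of examples shows that a power of $n$ must be lost, and that no polynomial criterion exists for the one-sided deficiency (Theorem \ref{thm:limits}). For channels with quantum outputs, two-state ensembles give no bound in terms of $n$ at all (Proposition \ref{prop:quantum}).

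Helstrom probabilities are trace norms. The closest exact statements are therefore the equimeasurability theorem of Plotkin and Rudin, see \cite{rudin}, and its extension to matrix coefficients by de la Salle \cite{salle}. There, matrix coefficients are needed to handle noncommuting variables. Here they are applied to commuting variables, where they improve the stability from exponential to polynomial.

The main step is to write an arbitrary Lipschitz function of many variables, approximately, as the normalized trace of a product of eight unitaries with generators of polynomial norm. This was suggested by Potechin's theorem \cite{potechin} that every Boolean function has short branching programs if a very large register with arbitrary initial content is available. The sources of the other tools are given where they are used.

\section{Notations and preliminaries}

Input, output and ancillary spaces are finite dimensional. We write $B_h(\Ha)$ for the Hermitian operators and $\states(\Ha)$ for the states on $\Ha$. The normalized trace is $\tr$, the Schatten norms are $\|\cdot\|_p$ and the operator norm is $\|\cdot\|$. The letters $c,C$ denote positive universal constants, which may change from line to line.

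A qc-channel is a measurement $X\mapsto\sum_y\Tr[M_yX]\,|y\rangle\langle y|$, given by a POVM $\{M_y\}$. It is classical if all $M_y$ are diagonal in a fixed basis. For channels with the same input space, the deficiency and the Le Cam distance are
\[
\delta(\Phi,\Psi)=\min_\alpha\|\Phi-\alpha\circ\Psi\|_\diamond,\qquad
\Delta(\Phi,\Psi)=\max\{\delta(\Phi,\Psi),\delta(\Psi,\Phi)\},
\]
where $\alpha$ runs over channels.

\subsection{Guessing probabilities}

We absorb the prior probabilities into the states, so an ensemble is a finite family $\Ee=\{\rho_i\}$ of positive operators with $\sum_i\Tr\rho_i=1$. For any finite family of positive operators, semidefinite duality gives \cite{krs}
\begin{equation}\label{eq:dual}
P_{succ}(\{\rho_i\}):=\max_{M\text{ POVM}}\sum_i\Tr M_i\rho_i=\min\{\Tr\omega:\ \omega\ge\rho_i\ \forall i\}.
\end{equation}
For a two-state ensemble this is Helstrom's value $\frac12+\frac12\|\rho_1-\rho_2\|_1$. Put $P_\Phi(\Ee)=P_{succ}((\Phi\otimes id)(\Ee))$ and define the advantages
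\[
\adv(\Phi,\Psi)=\sup_\Ee\,[P_\Phi(\Ee)-P_\Psi(\Ee)],\qquad
\Adv(\Phi,\Psi)=\sup_\Ee\,|P_\Phi(\Ee)-P_\Psi(\Ee)|.
\]
The suprema are over all ancillas $\Ra$ and all ensembles on $\Ha\otimes\Ra$. We write $\Adv_2$ if only two-state ensembles are allowed.

Let $d$ be the output dimension of $\Phi$. By \cite[Theorem 1]{jencova}, it is enough to test (\ref{eq:crit}) on ensembles of $d^2$ states. These have $P_{succ}(\Ee)\ge d^{-2}$, so that
\begin{equation}\label{eq:known}
2\adv(\Phi,\Psi)\le\delta(\Phi,\Psi)\le 2d^2\adv(\Phi,\Psi).
\end{equation}
If $\Phi$ is a qc-channel, it is also enough to test (\ref{eq:crit}) without an ancilla \cite[Proposition 4 and Remark 3]{jencova}.

In Section \ref{sec:limits} we need bounded, almost optimal solutions of (\ref{eq:dual}).

\begin{lemma}\label{lem:bounded}
Let $0\le\rho_i\le\Sigma$ for all $i$ and let $t>0$. There is an $\omega$ with $\rho_i\le\omega\le(t+1)\Sigma$ for all $i$ and $\Tr\omega\le(1+1/t)P_{succ}(\{\rho_i\})$.
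\end{lemma}

\begin{proof}
The parallel sum $X:Y$ of positive operators is monotone in both arguments, is dominated by each of them, and satisfies $X:tX=\frac t{t+1}X$ \cite{anderson}. Take $\omega=(1+1/t)(\omega_0:t\Sigma)$, where $\omega_0$ is optimal in (\ref{eq:dual}).
\end{proof}

\subsection{Reducing the number of hypotheses}

Let $N(X>u)$ be the number of eigenvalues of $X$ above $u$. For $Y,\Sigma\ge0$ and $t,u>0$, put $Y_t=(\Sigma+t)^{-1/2}Y(\Sigma+t)^{-1/2}$. Sylvester's law of inertia gives $N(Y_t>u)=N(Y-u\Sigma>ut)$. Hence
\begin{equation}\label{eq:cake}
\int_0^\infty N(Y_t>u)\,dt=u^{-1}\Tr(Y-u\Sigma)_+ .
\end{equation}
This is a form of the layer cake formulas of \cite{lhc}. We use it to show that guessing a random hash of a message is hardly easier than guessing the message. The lemma is related to the quantum Goldreich--Levin theorem and to leftover hashing \cite{adcock,tssr}. What matters for us is that the error is additive and independent of all dimensions.

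\begin{lemma}\label{lem:hash}
Let $\Ee=\{\rho_i\}$ be an ensemble and let $h$ be a uniformly random map from its index set to $\{1,\dots,k\}$. Let $\Ee_h=\{S_j\}_{j=1}^k$, where $S_j=\sum_{h(i)=j}\rho_i$. Then
\[
P_{succ}(\Ee)\le\E_hP_{succ}(\Ee_h)\le P_{succ}(\Ee)+6k^{-1/4}.
\]
\end{lemma}

\begin{proof}
For the first inequality, apply $h$ to the guess. For the second, let $\omega$ be optimal in (\ref{eq:dual}) and put
\[
\eta=k^{-1/4},\qquad \rho=\sum_i\rho_i,\qquad \Sigma=(1+\eta)\omega+\eta\rho.
\]
The operator $\Sigma+\sum_j(S_j-\Sigma)_+$ dominates every $S_j$, so
\[
P_{succ}(\Ee_h)\le P_{succ}(\Ee)+2\eta+\sum_j\Tr(S_j-\Sigma)_+ .
\]
Fix $t>0$ and let $X_i=(\rho_i)_t$, so that $0\le X_i\le(1+\eta)^{-1}I$. The operator $(S_j)_t$ has the same nonzero eigenvalues as the block matrix $[X_i^{1/2}X_l^{1/2}]_{i,l\in h^{-1}(j)}$. Its block diagonal part is at most $1-\eta/2$. Thus $N((S_j)_t>1)$ is at most the number of eigenvalues of the off-diagonal part above $\eta/2$, and
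\[
\E_h\sum_jN((S_j)_t>1)\le\frac4{\eta^2}\,\E_h\sum_{\substack{i\ne l\\ h(i)=h(l)}}\Tr X_iX_l\le\frac4{\eta^2k}\Tr\Big(\sum_iX_i\Big)^2.
\]
Since $\rho\le\Sigma/\eta$, the last trace is at most $\eta^{-1}\Tr\rho\Sigma(\Sigma+t)^{-2}$, whose integral over $t$ is at most $\eta^{-1}$. By (\ref{eq:cake}), $\E_h\sum_j\Tr(S_j-\Sigma)_+\le4/(\eta^3k)=4\eta$.
\end{proof}

Hashing commutes with channels. So a bound on $P_\Phi-P_\Psi$ for ensembles of $k$ states extends to all ensembles with the same ancilla, at the cost $6k^{-1/4}$.

\section{The main result}

In this section, $\Phi$ and $\Psi$ are qc-channels on $\Ha$ and $\Adv_2=\Adv_2(\Phi,\Psi)$. Let $\{M_y\}$ be the POVM of $\Phi$ and fix $\sigma\in\states(\Ha)$. Let $\mu$ be the probability measure on $\states(\Ha)$ that gives weight $\Tr\sigma M_y$ to the state $\sigma^{1/2}M_y\sigma^{1/2}/\Tr\sigma M_y$. Define $\nu$ in the same way from $\Psi$. Both measures have barycenter $\sigma$. In the classical case they are Blackwell's distributions of posteriors.

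For $Z\in B_h(\Ha\otimes\Ra)$ and $\xi\in\states(\Ha)$, write $Z(\xi)=\Tr_\Ha[(\xi\otimes I)Z]$. If $\|Z\|\le1$, the two operators
\[
\frac1{2\dim\Ra}(\sigma^{1/2}\otimes I)(I\pm Z)(\sigma^{1/2}\otimes I)
\]
form an ensemble, and $P_\Phi=\frac12+\frac12\int\tr|Z(\xi)|\,d\mu$ by Helstrom's formula. Hence, for every Hermitian $Z$,
\begin{equation}\label{eq:helstrom}
\Big|\int\tr|Z(\xi)|\,d(\mu-\nu)\Big|\le2\|Z\|\Adv_2 .
\end{equation}
We will extend this estimate first to products of exponentials and then to all Lipschitz functions.

The first step uses Howland's device \cite{howland} of adding a time coordinate to make a time-dependent Hamiltonian autonomous.

\begin{lemma}\label{lem:clock}
Let $Z_1,\dots,Z_8\in B_h(\Ha\otimes\Ra)$ have norms at most $\Lambda$, and let $W(\xi)=e^{iZ_1(\xi)}\cdots e^{iZ_8(\xi)}$. For every positive integer $L\ge\Lambda$,
\[
\Big|\int\tr W(\xi)\,d(\mu-\nu)\Big|\le C\Big(L^2\Adv_2+\frac\Lambda L\Big).
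\]
\end{lemma}

\begin{proof}
Fix smooth probability densities $w_j$ on $\mathbb R/\mathbb Z$, supported in the intervals $((j-1)/8,j/8)$. On $L_2(\mathbb R/\mathbb Z)$, let $D=-i\,d/ds$ and let $\Pi$ be the projection onto the span of $e^{2\pi iks}$, $|k|\le L$. Define
\[
K=I\otimes\Pi D\Pi+\sum_jZ_j\otimes\Pi w_j\Pi\qquad\text{on }\Ha\otimes\Ra\otimes\operatorname{ran}\Pi .
\]
Then $R:=\|K\|\le CL$. We claim that for every state $\xi$,
\begin{equation}\label{eq:clock}
|\tr e^{iK(\xi)}-\tr W(\xi)|\le C\Lambda/L .
\end{equation}

Let $V$ be multiplication by $V(s)=\sum_jw_j(s)Z_j(\xi)$ on $L_2(\mathbb R/\mathbb Z;\Ra)$, so that $K(\xi)$ is the compression of $D+V$. The function $\psi_t=e^{it(D+V)}\psi$ solves $\partial_t\psi_t=\partial_s\psi_t+iV\psi_t$. Integrating along the lines $s+t=\mathrm{const}$, we see that $e^{i(D+V)}$ is multiplication by the ordered exponential of $iV$ around the circle, based at $s$. For each $s$ this unitary is conjugate to $W(\xi)$. Therefore
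\[
\Tr\Pi e^{i(D+V)}\Pi=(2L+1)\Tr W(\xi).
\]
Since $D$ commutes with $\Pi$, Duhamel's formula gives
\[
e^{i(D+V)}\Pi-e^{iK(\xi)}\Pi=i\int_0^1e^{it(D+V)}(I-\Pi)V\Pi\,e^{i(1-t)K(\xi)}\Pi\,dt.
\]
The contraction $(I-\Pi)e^{2\pi iks}\Pi$ on $L_2(\mathbb R/\mathbb Z)$ has rank at most $|k|$. Hence
\[
\|(I-\Pi)V\Pi\|_1\le\Lambda\dim\Ra\sum_{j,k}|k|\,|\hat w_j(k)|\le C\Lambda\dim\Ra .
\]
Dividing by $(2L+1)\dim\Ra$ proves (\ref{eq:clock}).

By comparing second derivatives, there are constants $b_0,b_1$ with
\[
e^{ix}=b_0+b_1x-\frac12\int_{-R}^Re^{iu}|x-u|\,du,\qquad |x|\le R.
\]
Substitute $K(\xi)$ for $x$, take $\tr$ and integrate against $\mu-\nu$. The affine part vanishes, because the barycenters agree. By (\ref{eq:helstrom}) applied to $K-uI$, the rest is at most $4R^2\Adv_2$ in absolute value. Together with (\ref{eq:clock}), this proves the lemma.
\end{proof}

The next lemma is where noncommutativity is used. A table of the function is stored in the commutators of two families of unitaries. The table has exponential size, but this affects only the dimension of the space and not the norms of the generators.

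\begin{lemma}\label{lem:table}
Let $g:(\mathbb R/\mathbb Z)^r\to[0,1]$ be $\kappa$-Lipschitz for the maximum metric, where $\kappa\ge1$, and let $0<\eta\le1/2$. On some finite dimensional space there are Hermitian unitaries $A,B$ and commuting Hermitian operators $G_1,\dots,G_r$, with
\[
\|G_j\|\le Cr\kappa\eta^{-3}\log(r\kappa/\eta),
\]
such that $B(x)=e^{-ix\cdot G}Be^{ix\cdot G}$ satisfies
\[
|\tr[AB(x)AB(x)]-g(x)|\le\eta,\qquad x\in\mathbb R^r.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil4\kappa/\eta\rceil$. Take one qubit for every pair $(u,v)\in\mathbb Z_m^r\times\mathbb Z_m^r$, and choose angles with $\cos2\theta_{uv}=g((u-v)/m)$. With Pauli matrices $\mathsf X,\mathsf Z$, put
\[
A_u=\prod_v\mathsf Z_{(u,v)},\qquad
B_v=\prod_u(\cos\theta_{uv}\,\mathsf Z+\sin\theta_{uv}\,\mathsf X)_{(u,v)} .
\]
These Hermitian unitaries have only the qubit $(u,v)$ in common, so
\begin{equation}\label{eq:table}
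\tr[A_uB_vA_uB_v]=g((u-v)/m).
\end{equation}

Let $N=mb$, with an integer $b$ to be chosen. Divide $\mathbb Z_N^r$ into cubes of side $b$, and let $[z]=\lfloor z/b\rfloor\in\mathbb Z_m^r$ label the cube containing $z$. Add the register $\ell_2(\mathbb Z_N^r)$ and define
\[
A=\sum_z|z\rangle\langle z|\otimes A_{[z]},\qquad B=\sum_z|z\rangle\langle z|\otimes B_{[z]}.
\]
Let $G_j$ act on this register, with eigenvalue $2\pi k_j$ on the character $z\mapsto e^{2\pi ik\cdot z/N}$, where $0\le k_j<N$.

Write $x=y/N+x'$, with $y\in\mathbb Z^r$ and $|x'_j|\le1/(2N)$. The unitary $e^{iy\cdot G/N}$ is a translation, so $B(y/N)=\sum_z|z\rangle\langle z|\otimes B_{[z-y]}$. For every $z$, the point $([z]-[z-y])/m$ is within $2/m$ of $x$ on the torus. By (\ref{eq:table}),
\begin{equation}\label{eq:lattice}
|\tr[AB(y/N)AB(y/N)]-g(x)|\le2\kappa/m\le\eta/2 .
\end{equation}

It remains to bound the effect of $x'$. The $(z,z+w)$ entry of $e^{ix'\cdot G}$ is $\prod_jc_j(w_j)$, where
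\[
c_j(l)=\frac1N\sum_{k=0}^{N-1}e^{2\pi ik(x_j'-l/N)}.
\]
Each $|c_j|^2$ is a probability distribution on $\mathbb Z_N$. Summing the geometric series gives $|c_j(l)|\le1/|l|$ for $0<|l|\le N/2$. Let $z$ be uniform, and let the $w_j$ be independent with these distributions. Then $\E|w_j|\le2(1+\log N)$, and
\begin{align*}
\tr|B(x)-B(y/N)|^2&=\tr\big|[B,e^{ix'\cdot G}]\big|^2=\E\tr|B_{[z]}-B_{[z+w]}|^2\\
&\le4\Pr([z]\ne[z+w])\le\frac{8r(1+\log N)}b .
\end{align*}
This is at most $(\eta/4)^2$ for $b=\lceil Cr\eta^{-2}\log(r\kappa/\eta)\rceil$ with $C$ large enough. By the Cauchy--Schwarz inequality, replacing both copies of $B(y/N)$ in (\ref{eq:lattice}) by $B(x)$ changes the trace by at most $\eta/2$. Finally, $\|G_j\|\le2\pi mb$.
\end{proof}

We can now prove the additive criterion.

\begin{thm}\label{thm:main}
Let $\Phi,\Psi$ be qc-channels on an $n$-dimensional space, with any finite numbers of outcomes. Then
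\[
2\Adv_2(\Phi,\Psi)\le\Delta(\Phi,\Psi)\le Cn\,\Adv_2(\Phi,\Psi)^{1/10}.
\]
If both channels are classical, the factor $n$ can be replaced by $\sqrt n$.
\end{thm}

\begin{proof}
The first inequality follows from (\ref{eq:known}). For the second, let $0<2\epsilon<\Delta(\Phi,\Psi)$. By symmetry we may assume $2\epsilon<\delta(\Phi,\Psi)$. Then some ensemble $\Ee=\{\rho_i\}$ on $\Ha$ violates (\ref{eq:crit}). Write an optimal $\omega$ in (\ref{eq:dual}) as $P_{succ}(\Ee)\sigma$, with $\sigma$ a state. Then $\rho_i=P_{succ}(\Ee)\sigma^{1/2}F_i\sigma^{1/2}$ with $0\le F_i\le I$. If $\mu,\nu$ are defined by this $\sigma$, the violation reads
\begin{equation}\label{eq:witness}
\int f\,d(\mu-\nu)>\epsilon,\qquad f(\xi)=\max_i\Tr\xi F_i .
\end{equation}
For classical channels we can take all $\rho_i$, and hence $\sigma$ and $F_i$, diagonal, since dephasing does not increase $P_{succ}(\Ee)$.

We next choose coordinates $x_j(\xi)=\Tr\xi H_j$, $j=1,\dots,r$. In general, let $\{4nH_j\}$ be a Hilbert--Schmidt orthonormal basis of $B_h(\Ha)$, and put $r=n^2$, $\kappa=4n^{5/2}$. In the classical case, let $H_j=|j\rangle\langle j|/4$, $r=n$, $\kappa=4n$. In both cases,
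\begin{equation}\label{eq:coord}
\Big\|\sum_jt_jH_j\Big\|\le\frac14\max_j|t_j|,\qquad |f(\xi)-f(\xi')|\le\kappa\max_j|x_j(\xi)-x_j(\xi')|.
\end{equation}
The points $x(\xi)$ lie in $[-1/4,1/4]^r$, which embeds isometrically in the torus. By McShane's extension theorem, $f(\xi)=g(x(\xi))$ for some $\kappa$-Lipschitz function $g:(\mathbb R/\mathbb Z)^r\to[0,1]$.

Apply Lemma \ref{lem:table} with $\eta=\epsilon/4$, and put $Z=\sum_jH_j\otimes G_j$. Then $Z(\xi)=x(\xi)\cdot G$. Since the $G_j$ commute, (\ref{eq:coord}) gives $\|Z\|\le\max_j\|G_j\|$. Moreover, $A=e^{i\pi(I-A)/2}$, and likewise for $B$. So
\[
W(\xi)=\big(Ae^{-iZ(\xi)}Be^{iZ(\xi)}\big)^2
\]
has the form required in Lemma \ref{lem:clock}, with $\Lambda=Cr\kappa\epsilon^{-3}\log(r\kappa/\epsilon)$. Since $|\tr W-f|\le\epsilon/4$, (\ref{eq:witness}) yields
\[
\epsilon/2\le C(L^2\Adv_2+\Lambda/L)
\]
for all integers $L\ge\Lambda$. Take $L$ to be a large constant multiple of $\Lambda/\epsilon$. We obtain
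\begin{equation}\label{eq:precise}
\Adv_2\ge\frac{c\,\epsilon^9}{(r\kappa)^2\log^2(r\kappa/\epsilon)} .
\end{equation}
The squared logarithm is at most $Cn/\epsilon$. Thus $\Adv_2\ge c\epsilon^{10}/n^{10}$ in general, and $\Adv_2\ge c\epsilon^{10}/n^5$ in the classical case. Now let $2\epsilon\to\Delta(\Phi,\Psi)$.
\end{proof}

A classical experiment with a finite parameter set is a classical channel. By Helstrom's formula, Theorem \ref{thm:main} then becomes a stable version of the Plotkin--Rudin theorem for $L_1$.

\begin{coro}
Let $\{p_\theta\}$ and $\{q_\theta\}$ be classical experiments on finite sample spaces, with $n$ parameters. Suppose that
\[
\Big|\sum_y\Big\|\sum_\theta p_\theta(y)X_\theta\Big\|_1-\sum_z\Big\|\sum_\theta q_\theta(z)X_\theta\Big\|_1\Big|\le\epsilon\sum_\theta\|X_\theta\|_1
\]
for all Hermitian matrices $X_\theta$ of any common size. Then the Le Cam distance of the experiments is at most $C\sqrt n\,\epsilon^{1/10}$.
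\end{coro}

\section{The limits of the additive criterion}\label{sec:limits}

We now show that Theorem \ref{thm:main} needs the quantum ancilla, a power of $n$, the symmetric distance and a restriction on the outputs.

\subsection{Channels with bounded independence}

Let $u$ be the uniform distribution on $\{\pm1\}^\ell$. A distribution $\mu$ on this cube is $D$-wise independent if it agrees with $u$ on all polynomials of degree at most $D$. For such a $\mu$, with $D\ge1$, and for $0<\theta\le1$, define a classical channel with $2\ell$ inputs by
\[
\Phi_{\mu,\theta}(x|j,s)=\mu(x)(1+\theta sx_j),\qquad 1\le j\le\ell,\quad s=\pm1 .
\]
In particular, $\Phi_{\mu,1}$ outputs a word drawn from $\mu$, conditioned on $x_j=s$.

To compare these channels, we approximate positive operator valued functions by positive polynomials. Let $T_z$ be the operator that multiplies the Fourier--Walsh coefficients of degree $k$ by $z^k$. For $z\in[-1,1]$ it is an average of translations. For a faithful state $\Sigma$, put
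\[
\|F\|_\Sigma=\big(\E_u\|\Sigma^{1/4}F(x)\Sigma^{1/4}\|_2^2\big)^{1/2}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E_\mu\|\Sigma^{1/2}F\Sigma^{1/2}\|_1\le\|F\|_\Sigma
\end{equation}
holds for all $F$ if $\mu=u$. It holds for polynomials $F$ of degree at most $D/2$ if $\mu$ is $D$-wise independent.

The idea of writing a noisy positive function as a sum of squares of smoothed functions, plus a small remainder, comes from the work \cite{bounded} on semidefinite extended formulations, see also \cite{kothari}. We need a weighted estimate that does not depend on the matrix size. The use of a conformal map of a lens follows \cite{eskenazis}.

\begin{lemma}\label{lem:positive}
Let $0\le Q(x)\le I$ on $\{\pm1\}^\ell$, let $\Sigma$ be a faithful state, and let $0<\theta<1$, $d\ge1$. There is an operator valued polynomial $S$ of degree at most $2d$, positive at every point of the cube, with
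\[
\|T_\theta Q-S\|_\Sigma\le\gamma:=5\exp\big(-\tfrac18((1-\theta)^2d)^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Put $\|F\|_{(4)}=(\E_u\|F\Sigma^{1/4}\|_4^4)^{1/4}$. We first show that if $\|F(x)\|\le1$ for all $x$ and $0<r<1$, then some polynomial $p$ of degree at most $d$ satisfies
\begin{equation}\label{eq:lens}
\|T_rF-p\|_{(4)}\le\beta:=e^{-(1-r)^2d/2}.
\end{equation}
On the strip $0\le\operatorname{Re}\zeta\le1$, define $z(\zeta)$ by $(1+z)/(1-z)=e^{\pm i\pi\zeta/2}$, and consider $(T_{z(\zeta)}F)\Sigma^{\zeta/2}$. If $\operatorname{Re}\zeta=0$, then $z\in(-1,1)$ and this function has $L_\infty$ norm at most 1. If $\operatorname{Re}\zeta=1$, then $|z|=1$ and its $L_2$ norm for the trace $\E_u\otimes\Tr$ is at most 1, by Parseval's identity. Complex interpolation gives $\|T_zF\|_{(4)}\le1$ for $\operatorname{Re}\zeta=1/2$. By the maximum principle, this bound holds throughout the lens $|\arg\frac{1+z}{1-z}|<\pi/4$.

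The map $\varphi(z)=2z/(1+z^2)$ takes the lens conformally onto the unit disc. In the quotient by the polynomials of degree at most $d$, the function $z\mapsto T_zF$ has a zero of order greater than $d$ at 0. By the Schwarz lemma, its quotient norm at $r$ is at most $\varphi(r)^d\le\beta$. This proves (\ref{eq:lens}).

Let $s=((1-\theta)^2d)^{1/3}$. If $s<1$, take $S=0$. Otherwise let $J=\lceil s\rceil$ and $r=\theta^{1/J}$. Then $1-r\ge(1-\theta)/J$, so $\beta\le e^{-s/8}$. Define
\[
Q_0=Q,\qquad F_j=T_rQ_j,\qquad Q_{j+1}=4(F_j-F_j^2).
\]
All these functions take values between 0 and $I$. From $T_rQ_j=F_j^2+Q_{j+1}/4$ we get
\[
T_\theta Q=\sum_{j<J}4^{-j}\,T_r^{J-1-j}(F_j^2)+4^{-J}Q_J .
\]
Approximate $F_j$ by $p_j$ as in (\ref{eq:lens}), and put $S=\sum_{j<J}4^{-j}T_r^{J-1-j}(p_j^*p_j)$. This polynomial is positive and has degree at most $2d$. H\"older's inequality gives $\|F_j^2-p_j^*p_j\|_\Sigma\le\beta(2+\beta)\le3\beta$. Since $T_r$ is a contraction for $\|\cdot\|_\Sigma$, the total error is at most $4\beta+4^{-J}\le\gamma$.
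\end{proof}

\begin{prop}\label{prop:transfer}
Let $\mu$ be $D$-wise independent and let $0<\theta<1$. Then both $\adv(\Phi_{u,\theta},\Phi_{\mu,1})$ and $\adv(\Phi_{\mu,\theta},\Phi_{u,1})$ are at most
\[
C\exp\big(-c((1-\theta)^2D)^{1/3}\big).
\]
\end{prop}

\begin{proof}
Let $d=\lfloor D/4\rfloor$ and let $\gamma$ be as in Lemma \ref{lem:positive}. We may assume $d\ge1$ and $\gamma\le1$. Consider an ensemble $\{\rho_i\}_{i=1}^k$. Let $\rho_i^{j,s}$ be the diagonal block of $\rho_i$ at the input $(j,s)$, which is an operator on the ancilla. Put
\[
\Sigma=\sum_{i,j,s}\rho_i^{j,s},\qquad\tau_i(x)=\sum_{j,s}(1+sx_j)\rho_i^{j,s},\qquad v(x)=P_{succ}(\{\tau_i(x)\}).
\]
We restrict the ancilla to the support of $\Sigma$. The success probability for $\Phi_{\mu,\theta}$ is $\E_\mu v(\theta x)$. We have $0\le\tau_i\le2\Sigma$, $v\le2$ and $\tau_i(\theta x)=(T_\theta\tau_i)(x)$. By Lemma \ref{lem:bounded} with $t=k$, there are operators $\omega(x)$ with
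\[
\tau_i(x)\le\omega(x)\le4k\Sigma,\qquad\Tr\omega(x)\le v(x)+2/k .
\]

For the first advantage, let $\{M_i(x)\}$ be an optimal POVM for $\{\tau_i(\theta x)\}$. Let $S_i$ approximate $T_\theta M_i$ as in Lemma \ref{lem:positive}, so that $\|\sum_iS_i-I\|_\Sigma\le k\gamma$. Using (\ref{eq:holder}), $D$-wise independence and the positivity of $S_i$, we get
\begin{align*}
\E_uv(\theta x)&=\E_u\sum_i\Tr[(T_\theta M_i)\tau_i]\le\E_\mu\sum_i\Tr[S_i\tau_i]+2k\gamma\\
&\le\E_\mu\Tr\Big[\omega\sum_iS_i\Big]+2k\gamma\le\E_\mu v+2/k+6k^2\gamma .
\end{align*}

For the second, write $\omega-\tau_i=4k\Sigma^{1/2}Q_i\Sigma^{1/2}$ with $0\le Q_i\le I$, and now let $S_i$ approximate $T_\theta Q_i$. The polynomials
\[
\omega_i=T_\theta\tau_i+4k\Sigma^{1/2}S_i\Sigma^{1/2}
\]
satisfy $\omega_i(x)\ge\tau_i(\theta x)$ and $\|\Sigma^{-1/2}(\omega_i-T_\theta\omega)\Sigma^{-1/2}\|_\Sigma\le4k\gamma$. By (\ref{eq:holder}), we have $\E_\mu\|\omega_i-\omega_1\|_1\le8k\gamma$ and $\E_\mu\Tr\omega_1=\E_u\Tr\omega_1\le\E_u\Tr\omega+4k\gamma$. Hence
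\[
\E_\mu v(\theta x)\le\E_\mu\Big[\Tr\omega_1+\sum_i\|\omega_i-\omega_1\|_1\Big]\le\E_uv+2/k+12k^2\gamma .
\]
Take $k=\lceil\gamma^{-1/3}\rceil$. By Lemma \ref{lem:hash}, both advantages are at most $C\gamma^{1/12}$.
\end{proof}

\begin{thm}\label{thm:limits}
For all sufficiently large $n$ there are classical channels $\Phi,\Phi',\Psi$ with $n$ inputs such that $\delta(\Phi,\Psi)\ge1/2$, $\delta(\Phi',\Psi)\ge1/2$, and the following hold.
\begin{enumerate}
\item[(i)] $|P_\Phi(\Ee)-P_\Psi(\Ee)|\le e^{-cn}$ for every ensemble whose ancilla consists of an arbitrary classical register and at most $cn$ qubits.
\item[(ii)] $\Adv(\Phi,\Psi)\le Cn^{-1/2}\log^{3/2}n$.
\item[(iii)] $\adv(\Phi',\Psi)\le\exp(-cn^{1/3})$.
\end{enumerate}
\end{thm}

\begin{proof}
Duplicating an input letter changes none of these quantities, so let $n=2\ell$. By the Gilbert--Varshamov bound applied to the dual code, there is a subgroup $\Gamma\subset\{\pm1\}^\ell$ with $|\Gamma|\le2^{\ell/100}$ whose uniform distribution is $\lfloor c\ell\rfloor$-wise independent. Let $K=\lfloor2^{\ell/100}\rfloor$, and let $\mu$ be the average of the uniform distributions on $K$ independent, uniformly random cosets of $\Gamma$. Every realization of $\mu$ is $\lfloor c\ell\rfloor$-wise independent and is supported on at most $2^{\ell/50}$ words. Put
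\[
\Phi=\Phi_{u,1},\qquad\Phi'=\Phi_{u,4/5},\qquad\Psi=\Phi_{\mu,1}.
\]

Let $\mathcal G$ be the set of words $x$ with $x\cdot y\le\ell/4$ for all $y$ in the support of $\mu$. By Hoeffding's inequality, $u(\mathcal G)\ge1-2^{\ell/50}e^{-\ell/32}$, which tends to 1. Choose the input $(j,s)$ uniformly, and give the output $x$ the payoff $sx_j1_{\mathcal G}(x)\in[-1,1]$. The mean payoff is $\theta u(\mathcal G)$ for $\Phi_{u,\theta}$, and at most $1/4$ for any post-processing of $\Psi$. So both deficiencies are at least $1/2$ for large $\ell$.

Statement (iii) is Proposition \ref{prop:transfer} with $\theta=4/5$. For (ii), note that $\|\Phi_{\mu,\theta}-\Phi_{\mu,1}\|_\diamond=1-\theta$, and likewise for $u$. It is enough to apply both bounds of the proposition with $1-\theta$ a large constant multiple of $n^{-1/2}\log^{3/2}n$.

It remains to find a realization satisfying (i). For a fixed ensemble, $P_\Psi(\Ee)=\E_\mu v$ is an average of $K$ independent variables in $[0,1]$, with mean $\E_uv=P_\Phi(\Ee)$. It deviates from the mean by more than $K^{-1/8}$ with probability at most $2\exp(-2K^{3/4})$.

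Consider ensembles of $k=\lceil K^{1/2}\rceil$ states, block diagonal in the input, with an ancilla of dimension $\lfloor K^{1/16}\rfloor$. For the norm $\sum_i\|\rho_i\|_1$, they have a $1/k$-net with at most $(3k)^{nkK^{1/8}}=\exp(o(K^{3/4}))$ elements. Success probabilities are 1-Lipschitz in this norm. By the union bound and Lemma \ref{lem:hash}, some realization satisfies
\[
|P_\Phi(\Ee)-P_\Psi(\Ee)|\le K^{-1/8}+2/k+6k^{-1/4}\le e^{-cn}
\]
for all ensembles with an ancilla of at most this dimension. An additional classical register only produces averages of such differences.
\end{proof}

\begin{rem}
The exponential order in (i) is optimal. For classical channels with $\delta(\Phi,\Psi)>2\epsilon$, round the diagonal entries of the $F_i$ in (\ref{eq:witness}) down to multiples of $\epsilon/2$. At most $(1+2/\epsilon)^n$ distinct operators remain. After normalization, the operators $\sigma^{1/2}F_i\sigma^{1/2}$ form an ensemble without ancilla, with advantage at least $\frac\epsilon2(1+2/\epsilon)^{-n}$.
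\end{rem}

\subsection{Quantum outputs}

For noncommuting outputs, Helstrom probabilities are governed by mixed moments, as in \cite{salle}. Tuples of matrices with almost the same moments can be far from equivalent, which is a familiar property of quantum expanders.

\begin{prop}\label{prop:quantum}
For every $\epsilon>0$ there are channels $\Phi,\Psi$ with six classical inputs and quantum outputs such that $\delta(\Phi,\Psi)\ge1/20$ and $\Adv_2(\Phi,\Psi)\le\epsilon$.
\end{prop}

\begin{proof}
For a triple $W=(W_1,W_2,W_3)$ of traceless Hermitian unitaries on $\mathbb C^d$, let $\Phi_W$ map $(j,s)$ to $(I+sW_j)/d$. By \cite{collins}, some sequence of such triples converges strongly to the generators $\lambda_j$ in the regular representation of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$. This means that the normalized traces and the norms of all polynomials converge, also with matrix coefficients. For a fixed $W$, Fell's absorption principle and Kesten's formula for the 3-regular tree give $\|\sum_j\overline W_j\otimes\lambda_j\|=2\sqrt2$. So arbitrarily far in the sequence there are triples $W,W'$, of dimensions $d,d'$, with $\|\sum_j\overline W_j\otimes W_j'\|\le2.85$.

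If a channel $\alpha$ has Kraus operators $V_l$, then
\[
\sum_j\Tr W_j\alpha(W_j')=\sum_l\Tr\Big[V_l^*\sum_jW_jV_lW_j'\Big]\le2.85\sum_l\|V_l\|_2^2=2.85\,d'.
\]
Testing the outputs at $(j,s)$ with $sW_j$ and averaging, we get $\delta(\Phi_W,\Phi_{W'})\ge1-2.85/3=1/20$.

For an ensemble $\{\rho_1,\rho_2\}$, let $\Sigma_0$ be the marginal of $\rho_1+\rho_2$ on the ancilla. Put $W_0=I$, $\Sigma=d^{-1}I\otimes\Sigma_0$ and
\[
Y=\tfrac12\Sigma+\tfrac14(\Phi_W\otimes id)(\rho_1-\rho_2)=\frac1d\sum_{j=0}^3W_j\otimes X_j .
\]
Then $0\le Y\le\Sigma$, and the $X_j$ do not depend on $W$ and satisfy $-\Sigma_0\le X_j\le\Sigma_0$. The function $h_W(u)=\Tr(Y-u\Sigma)_+$ is 1-Lipschitz and vanishes at 1. The success probability is $\Tr\rho_2+4h_W(1/2)$. By (\ref{eq:cake}), for integers $p\ge2$,
\begin{align*}
p\int_0^1u^{p-2}h_W(u)\,du&=\int_0^\infty\Tr (Y_t)^p\,dt\\
&=\sum_{j_1,\dots,j_p}\tr[W_{j_1}\cdots W_{j_p}]\int_0^\infty\Tr\prod_{l=1}^p\big(X_{j_l}(\Sigma_0+t)^{-1}\big)\,dt .
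\end{align*}
By H\"older's inequality, each of the last integrals is bounded in absolute value by $\int_0^\infty\Tr\Sigma_0^2(\Sigma_0+t)^{-2}dt=1$. Hence every moment of $h_W-h_{W'}$ tends to zero as $W,W'$ move along the sequence, uniformly over ensembles and ancillas. By the theorems of Arzel\`a--Ascoli and Weierstrass, so does $h_W(1/2)-h_{W'}(1/2)$.
\end{proof}

\section{Concluding remarks}

Consider classical channels with $n$ inputs at Le Cam distance at least $1/2$. In the worst case, their largest difference in guessing probability is $e^{-\Theta(n)}$ with classical side information. With quantum side information it lies between $n^{-4}$ and $n^{-1/2}$, up to logarithmic factors, by (\ref{eq:precise}) and Theorem \ref{thm:limits}. We do not know the right exponent, and we have not tried to optimize the power $1/10$. For the one-sided deficiency, the worst case lies between $e^{-Cn}$ and $e^{-cn^{1/3}}$.

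The ancilla in Theorem \ref{thm:main} has at least exponentially many qubits, while Theorem \ref{thm:limits} shows only that linearly many are needed. It would be interesting to close this gap. Another open question is whether a polynomial criterion holds when just one of the two channels is a measurement.

\end{document}
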